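# A Short Proof of the Regret Bound for Stochastically Partitioning Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the $\sqrt{2^dT\ln T}$ bound on the expected regret of Hedge when the experts are the cells of a grid cut by i.i.d. points in $d$ dimensions. Every expert has the same expected number of children, so the expected sum of exponentiated regrets obeys a telescoping linear recursion. The argument covers all dimensions at once. It also gives a high-probability bound for the same algorithm and, after retuning, the asymptotically exact bound $\sqrt{(d/2)\,T\ln(T+1)}$. We state two hypotheses that the original analysis leaves implicit, and show that the theorem fails if either is dropped.

## 1. Introduction

Decision-theoretic online learning is a repeated game over a set of experts. In round $t$ the learner commits to a distribution $\boldsymbol p_t$ on the experts, an adversary gives each expert $i$ a loss $l_t(i)\in[0,1]$, and the learner pays $\langle\boldsymbol p_t,\boldsymbol l_t\rangle$. Write $L_t$ and $L_t(i)$ for the cumulative losses of the learner and of expert $i$. The regret is $R_T=L_T-\min_iL_T(i)$. With $N$ fixed experts, Hedge guarantees $R_T\le\sqrt{(T/2)\ln N}$ (Freund and Schapire, 1997; Cesa-Bianchi and Lugosi, 2006).

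Anonymous (2024), henceforth *the source*, takes the experts to be the cells of a $d$-dimensional grid that a random point refines in every round. Its main theorem bounds the regret of Hed$_G$ (Algorithm 1) by $\sqrt{T\ln T}$ for $d=1$ and by $\sqrt{2^dT\ln T}$ in general (Theorems 2 and 3 there). We derive both bounds, with the same learning rates and constants, from the single inequality

$$\mathbb E\,e^{\eta R_T}\le (T+1)^d\,e^{\eta^2T/8}.$$

The complete proof is in Section 2.

The source's statement needs to be read together with its proof. That proof bounds the regret in expectation, and it treats the new point as equally likely to fall in each cell given the past. We prove the theorem in this setting. Section 4 shows that the unrestricted reading is false.

### 1.1. Motivation

The model comes from learning a confidence threshold below which a classifier offloads a sample (Moothedath et al., 2023). Thresholds lying between the same two observed scores have identical histories, so each new score splits one expert in two.

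The source's proof follows the *logarithm* of the total weight. It isolates the fraction $Y_t$ of weight added by cloning, linearizes $\ln(1+Y_t)$, computes $\mathbb EY_t$, and sums a harmonic series. Higher dimensions require a separate binomial count and a further estimate, which introduces the factor $2^d$. For tail bounds it turns to a doubling algorithm and a concentration argument for $\sum_tY_t$.

Cloning acts linearly on the weights, so these steps become unnecessary if one takes expectations before logarithms.

> **Algorithm 1: Hed$_G$ with learning rate $\eta>0$**
>
> Start with one expert, whose cumulative loss is $0$. For $t=1,\dots,T$:
>
> 1. Observe the new set of experts $\mathcal B_t$ and the parent $\pi_t(i)\in\mathcal B_{t-1}$ of each $i\in\mathcal B_t$.
> 2. Play $p_t(i)\propto e^{-\eta L_{t-1}(\pi_t(i))}$.
> 3. Observe $\boldsymbol l_t$ and set $L_t(i)=L_{t-1}(\pi_t(i))+l_t(i)$.

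### 1.2. Related Work

Gofer et al. (2013) introduced branching experts, with the branching chosen by an adversary. Mourtada and Maillard (2017) treat growing sets of experts by viewing them as specialists.

Besides the source, the closest work is Datta et al. (2025), on the same model. They report $O(\sqrt{2^dT\log T})$ expected regret at a constant learning rate, and a trade-off between tuning that rate for the expectation and for the tail. With an adaptive rate they obtain $O(\log T\sqrt{T\log T})$ with high probability. Under the hypotheses below, one constant rate gives $O(\sqrt{dT\log T})$ in both senses. Our comparison with that paper rests on the bounds stated in its abstract, and our comparison of proofs is with the source.

The ingredients of our proof are classical. The sum of exponentiated regrets is a standard potential (Cesa-Bianchi and Lugosi, 2006), which Chernov and Vovk (2010) use as a game-theoretic supermartingale. Averaging an exponential sum over a branching population is the idea behind the martingales of Biggins (1977) for branching random walks and of Jabbour-Hattab (2001) for binary search trees. The uniformity of sequential ranks appears in Rényi (1962) and is Lemma 1 of the source; we reprove it. Our contribution is to combine these ideas in the present model.

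## 2. Stochastically Partitioning Experts

Let $X_1,X_2,\dots$ be i.i.d. points of a bounded convex set $\mathbb B\subset\mathbb R^d$, with continuous marginal distributions. The first $t$ points cut each axis into $t+1$ *gaps*. The experts of round $t$ are the resulting cells, labelled by their grid positions in $\mathcal B_t=\{1,\dots,t+1\}^d$. The parent of a cell is the cell of the previous round that contains it, so an uncut cell has exactly one child.

Let $\mathcal F_t$ be generated by the orderings of $X_1,\dots,X_t$ along the $d$ axes and by a random seed independent of the points. We assume:

- **(A1)** The coordinates of $X_t$ are independent. This is vacuous for $d=1$.
- **(A2)** The loss vector $\boldsymbol l_t$ is $\mathcal F_t$-measurable.

Thus the adversary may randomize and may adapt to the whole branching history, to past losses, and to the distributions $\boldsymbol p_1,\dots,\boldsymbol p_t$ of Hed$_G$. It may not use the numerical positions of the points.

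We use Hoeffding's lemma: if $Y\in[0,1]$, then $\mathbb Ee^{\eta(\mathbb EY-Y)}\le e^{\eta^2/8}$. Indeed, the logarithm of the left side and its first derivative vanish at $\eta=0$. Its second derivative is the variance of a $[0,1]$-valued variable, which is at most $1/4$.

**Lemma 1** *Given $\mathcal F_{t-1}$, every expert in $\mathcal B_{t-1}$ has $(1+1/t)^d$ children in expectation.*

**Proof** Along one axis, the $t!$ orderings of $X_1,\dots,X_t$ are equally likely. Each consists of an ordering of the first $t-1$ points and one of $t$ gaps for $X_t$. So that gap is uniform and independent of the earlier ordering. By (A1), given $\mathcal F_{t-1}$, the $d$ sides of a cell are therefore cut independently, each with probability $1/t$. The number of children is the product of the numbers of pieces of the sides. ■

**Theorem 2** *For every $\eta>0$, the regret of Hed$_G$ satisfies $\mathbb E\,e^{\eta R_T}\le(T+1)^d\,e^{\eta^2T/8}$.*

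**Proof** Let $z_t(i)=e^{\eta(L_t-L_t(i))}$, and put

$$Z_t=\sum_{i\in\mathcal B_t}z_t(i),\qquad \hat Z_t=\sum_{i\in\mathcal B_t}z_{t-1}(\pi_t(i)).$$

Hed$_G$ plays $p_t(i)=z_{t-1}(\pi_t(i))/\hat Z_t$, so Hoeffding's lemma gives

$$Z_t=\hat Z_t\sum_{i\in\mathcal B_t}p_t(i)\,e^{\eta(\langle\boldsymbol p_t,\boldsymbol l_t\rangle-l_t(i))}\le e^{\eta^2/8}\hat Z_t.\tag{1}$$

Each term of $Z_{t-1}$ is $\mathcal F_{t-1}$-measurable by (A2), and it appears in $\hat Z_t$ once per child. By (1) and Lemma 1,

$$\mathbb EZ_t\le e^{\eta^2/8}\Big(\frac{t+1}{t}\Big)^d\,\mathbb EZ_{t-1}.$$

This telescopes from $Z_0=1$, and $e^{\eta R_T}$ is one of the terms of $Z_T$. ■

Parts (a) and (b) of the next theorem are the source's Theorems 2 and 3.

**Theorem 3** *Let $T\ge2$ and run Hed$_G$ with $\eta=\sqrt{8a/T}$.*

*(a) If $d=1$ and $a=\ln T$, then $\mathbb ER_T\le\sqrt{T\ln T}$.*

*(b) If $a=2^d\ln T$, then $\mathbb ER_T\le\sqrt{2^dT\ln T}$.*

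*(c) If $a=d\ln(T+1)$, then $\mathbb ER_T\le\sqrt{(d/2)\,T\ln(T+1)}$.*

*In each case, with probability at least $1-\delta$, $R_T$ exceeds the stated bound by at most $\ln(1/\delta)/\eta$.*

**Proof** Set

$$\rho=\frac{\eta T}{8}+\frac{d\ln(T+1)}{\eta}=\Big(1+\frac{d\ln(T+1)}{a}\Big)\sqrt{\frac{aT}{8}}.$$

Theorem 2 says that $\mathbb Ee^{\eta(R_T-\rho)}\le1$. Jensen's inequality gives $\mathbb ER_T\le\rho$, and Markov's inequality gives $\mathbb P(R_T>\rho+\ln(1/\delta)/\eta)\le\delta$. In (a) and (b) the bracket is at most $2.6<\sqrt8$, because $\ln(T+1)\le1.6\ln T$. In (c) it equals $2$. ■

For example, in case (c) the regret is at most $\frac32\sqrt{(d/2)\,T\ln(T+1)}$ with probability at least $1-(T+1)^{-d}$.

Assumptions (A1) and (A2) served only to make the cell of $X_t$ uniform on $\mathcal B_{t-1}$, given the past branching and losses. The source uses this same property in its equations (4)–(5) and its Appendix A.2. Our proof applies whenever the property holds.

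## 3. Lower Bound

The constant in Theorem 3(c) is asymptotically exact. To see this, we use the construction sketched in Section 3 of the source, with a shorter first phase.

**Theorem 4** *For fixed $d$ and $T\to\infty$, there is an adversary satisfying (A2) against which every learner has $\mathbb ER_T\ge(1-o(1))\sqrt{(d/2)\,T\ln T}$.*

**Proof** Let $m=\lceil T/\ln T\rceil$, $n=T-m$ and $N=(m+1)^d$. All losses are $0$ for the first $m$ rounds. In each later round, every cell of $\mathcal B_m$ draws a fresh fair bit, which is the loss of all its descendants. The learner's expected loss is $n/2$. Hence $\mathbb ER_T=\frac{\sqrt n}{2}\,\mathbb E\max_{j\le N}S_j$, where the $S_j$ are independent standardized $\mathrm{Bin}(n,\frac12)$ variables.

If $x\to\infty$ and $x^3/\sqrt n\to0$, then $\mathbb P(S_1>x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ (Feller, 1968, Section VII.6). Fix $\varepsilon\in(0,1)$ and take $x=\sqrt{2(1-\varepsilon)\ln N}$. Then $N\,\mathbb P(S_1>x)\to\infty$, so

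$$\mathbb E\max_jS_j\ge x\,\mathbb P\big(\max_jS_j>x\big)-\mathbb E|S_1|=(1-o(1))\,x.$$

Since $n\sim T$, $\ln N\sim d\ln T$ and $\varepsilon$ is arbitrary, the claim follows. ■

## 4. Stronger Adversaries and Dependent Coordinates

The $O(\sqrt{T\ln T})$ bound does not hold almost surely, and neither (A1) nor (A2) can be dropped. The proof is in Appendix A and is not needed for the results above.

**Theorem 5** *Run Hed$_G$ on $[0,1]^d$ with $\eta=\Theta(\sqrt{\ln T/T})$. For every large $T$ there are examples of each of the following kinds, all with uniform marginals.*

*(a) $d=1$, (A1) and (A2) hold, and $R_T=\Omega(T/\ln T)$ with positive probability.*

*(b) $d=1$, the adversary sees the positions of past points, and $\mathbb ER_T=\Omega(\sqrt T\ln^{3/2}T)$.*

*(c) $d=2$, (A2) holds, the coordinates are dependent, and $\mathbb ER_T=\Omega(\sqrt T\ln^{3/2}T)$.*

## Appendix A. Proof of Theorem 5

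### A.1. The common construction

The equality in (1) holds for arbitrary points and losses. Applying Jensen's inequality to it gives $Z_t\ge\hat Z_t$. Also $\hat Z_t\ge Z_{t-1}$ and $Z_T\le(T+1)^de^{\eta R_T}$. Hence, if $J$ counts the rounds with $\hat Z_t\ge\frac32Z_{t-1}$,

$$\eta R_T\ge J\ln\tfrac32-d\ln(T+1).\tag{2}$$

Let $U_t$ be the first coordinate of $X_t$, and let $m=\lceil\ln T/\eta\rceil=\Theta(\sqrt{T\ln T})$. For every integer $k$ such that $s=3mk$ lies in $[T^{3/4},T-3m]$, the rounds $s+1,\dots,s+3m$ form a *block*.

At the start of a block, the adversary selects a gap $I$ of $U_1,\dots,U_s$ by a rule given below. Call a cell *inside* if its first side lies in $I$, and *outside* otherwise. Outside cells lose $1$ in each of the first $m$ rounds of the block, and inside cells lose $1$ in each of the last $m$ rounds. All other losses are $0$. Every expert loses exactly $m$ per block, so all experts are tied when a block begins.

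The block *succeeds* if the first $t>s$ with $U_t\in I$ lies in its middle third. Just before such a round $t$, the first axis divides the grid into $t\le T$ slabs with equally many cells, and exactly one slab is inside. Each inside term of $Z_{t-1}$ is $e^{\eta m}\ge T$ times each outside term, so the inside cells carry at least half of $Z_{t-1}$. All of them split in round $t$, which therefore counts towards $J$.

Given $X_1,\dots,X_s$, and writing $\lambda$ for the length of $I$, the block succeeds with probability

$$(1-\lambda)^m\big(1-(1-\lambda)^m\big).\tag{3}$$

### A.2. Part (a)

Let $I$ be the leftmost gap. This rule satisfies (A2). Since (3) is almost surely positive, all $\Theta(T/m)$ blocks succeed with positive probability. On that event, (2) gives $R_T=\Omega(T/(m\eta))=\Omega(T/\ln T)$.

### A.3. Part (b)

Let $I$ be the longest gap. The length $M_s$ of the longest gap of $s$ uniform points satisfies $sM_s/\ln s\to1$ almost surely (Devroye, 1981). So each block has

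$$\frac{\ln s}{2s}\le\lambda\le\frac{2\ln s}{s}\tag{4}$$

with probability $1-o(1)$, uniformly in $s\ge T^{3/4}$. Under (4) we have $m\lambda=o(1)$, so (3) equals $(1-o(1))m\lambda$. Summing over the blocks,

$$\mathbb EJ\ge(1-o(1))\sum_k\frac{\ln(3mk)}{6k}=\Omega(\ln^2T),$$

because $\ln(3mk)\ge\frac34\ln T$ and $\sum_k1/k\sim\frac14\ln T$. By (2), $\mathbb ER_T=\Omega(\ln^2T/\eta)=\Omega(\sqrt T\ln^{3/2}T)$.

### A.4. Part (c)

Let $K=\lceil\sqrt T\rceil$ and $X_t=(U_t,V_t)$, where $U_t$ is uniform and $V_t=KU_t\bmod1$. Then $V_t$ is also uniform. By the calculation in Section A.3, it suffices to select, from the orderings alone, a gap that satisfies (4) with probability $1-o(1)$.

For distinct $i,j\le s$, let $N_{ij}$ count the other points among $V_1,\dots,V_s$ on the arc of $\mathbb R/\mathbb Z$ running upward from $V_i$ to $V_j$. Among the gaps $(U_i,U_j)$ between consecutive points, select the leftmost one that maximizes $N_{ij}$. This rule uses only the two orderings, so (A2) holds.

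Condition on $U_i$ and $U_j$, and suppose that $g=U_j-U_i$ lies in $(0,2\ln s/s]$. For large $T$ the arc has length $Kg<1$. Thus $N_{ij}\sim\mathrm{Bin}(s-2,Kg)$, with mean at most $2K\ln s$. Bernstein's inequality gives

$$\mathbb P\big(|N_{ij}-(s-2)Kg|>K\;\big|\;U_i,U_j\big)\le2\exp\Big(-\frac{K}{4\ln s+2/3}\Big)=o(T^{-2}).$$

By a union bound, with probability $1-o(1)$, the ratio $N_{ij}/((s-2)K)$ is within $1/(s-2)$ of $g$ for every such pair.

Also with probability $1-o(1)$, we have $\frac34\ln s\le sM_s\le2\ln s$, and the longest gap is not one of the two end gaps, whose mean length is $1/(s+1)$. On these events $M_s-2/(s-2)\le\lambda\le M_s$, which implies (4) for large $T$. ■
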